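# A Short Proof of the Linear Convergence of the $\mathcal W$-$gH$-Gradient Method for Strongly Convex Interval-valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the theorem of Ghosh, Debnath, Chauhan and Castillo on the linear convergence of the $\mathcal W$-$gH$-gradient method under strong convexity. It is shown that, at each interior point, the weighted $gH$-gradient is a subgradient of one of two strongly convex real-valued functions. Among any three points, two must use the same function, and the intermediate value theorem then gives strong monotonicity. The theorem follows under its original hypotheses, for its whole range of step sizes, and with an explicit contraction factor. The argument also closes a gap in the original proof. An example shows that $gH$-differentiability cannot be weakened to the existence of the $gH$-gradient.

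**Keywords:** Interval-valued functions, Strong convexity, $gH$-gradient, $gH$-differentiability, Efficient solution, Linear convergence.

**AMS Mathematics Subject Classification:** 90C30 · 65K05

## 1. Introduction

When the data of an optimization problem are known only within bounds, its objective is naturally an interval-valued function (IVF). The gradient of an IVF is a vector of intervals, so a gradient method for an interval optimization problem (IOP) must first turn it into a real vector. The $\mathcal W$-$gH$-gradient method does so by taking a weighted mean of the endpoints of each component. In this paper, we give an elementary proof of its convergence theorem.

### 1.1. Literature Survey

The calculus of IVFs rests on Moore's interval arithmetic [7] and on the generalized Hukuhara difference ($gH$-difference) of Markov [6] and Stefanini [11]. Wu [13] studied convexity and optimality conditions for IOPs, and Chalco-Cano et al. [2] derived such conditions with the $gH$-gradient. Notions of $gH$-differentiability in several variables were proposed by Stefanini and Arana-Jiménez [12], Ghosh et al. [4] and Osuna-Gómez et al. [8]. We use the notion of [4].

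Ghosh et al. introduced the $\mathcal W$-$gH$-gradient method and stated its linear convergence in [4, Theorem 5.5]. We know of no other proof of that theorem. Later, Debnath et al. [3, Theorem 3.2] showed that the $gH$-gradient of a convex $gH$-differentiable IVF is its only $gH$-subgradient.

Recently, Jayswal et al. [5] obtained a linear rate for a proximal point method by using one weighted sum of the lower and upper functions. Their Remark 2.8 matches the endpoint vectors of a $gH$-subgradient with subgradients of these two functions in a fixed order. For the $gH$-gradient, however, the order can change from point to point (Example 3.1), so one weighted sum does not suffice here.

### 1.2. Motivation and Contribution of the Paper

The difficulty in the theorem is to show that the weighted $gH$-gradient is strongly monotone. The proof in [4] passes through nine auxiliary results: Lemma 3.1, Theorems 3.1, 3.3 and 3.4, and Lemmas 5.2–5.6. It builds an interval gradient inequality and an interval monotonicity inequality, and then converts the latter into a real inequality. This conversion has a gap (Remark 3).

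The present proof needs neither of these interval inequalities nor the conversion. It consists of one pointwise lemma and a pigeonhole argument on three points. From convex analysis it uses only basic facts about interior points, chiefly the existence of subgradients there. No result of [4] is assumed.

Several ingredients are borrowed.

- The limit formula (2), the Lipschitz estimate (8) and the final expansion of a square occur in [4]. They are reproved here.
- The substitution $d\mapsto-d$ in Lemma 3.1 is the classical device for proving uniqueness of a subgradient [9, Theorem 25.1]. It is used for intervals in [3].
- Passing a property from finitely many pieces to a continuous function assembled from them is a familiar idea. See Scholtes [10] for Lipschitz continuity and Bauschke et al. [1] for convexity.

### 1.3. Delineation

Section 2 fixes the definitions. Section 3 identifies the endpoint vectors of the $gH$-gradient. Section 4 proves the convergence theorem and discusses its hypotheses, and Section 5 lists some further questions.

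## 2. Preliminaries and Terminologies

### 2.1. Arithmetic and Dominance of Intervals

Let $I(\mathbb R)$ be the set of compact intervals $\mathbf A=[\underline a,\overline a]$. For real $s$ and $t$, write $s\vee t$ for the interval $[\min\{s,t\},\max\{s,t\}]$. The operations we need are

$$
\mathbf A\oplus\mathbf B=[\underline a+\underline b,\ \overline a+\overline b],\qquad
\lambda\odot\mathbf A=\lambda\underline a\vee\lambda\overline a,\qquad
\mathbf A\ominus_{gH}\mathbf B=(\underline a-\underline b)\vee(\overline a-\overline b).
$$

Put $\|\mathbf A\|_{I(\mathbb R)}=\max\{|\underline a|,|\overline a|\}$. Limits of intervals refer to the distance $\|\mathbf A\ominus_{gH}\mathbf B\|_{I(\mathbb R)}$, so they are taken endpoint by endpoint. The norm on $\mathbb R^n$ is Euclidean.

We write $\mathbf A\preceq\mathbf B$ if $\underline a\le\underline b$ and $\overline a\le\overline b$, and $\mathbf A\prec\mathbf B$ if in addition $\mathbf A\ne\mathbf B$. The partial order $\preceq$ is preserved by limits and reversed by multiplication by $-1$. Also, $s\vee t\preceq s'\vee t'$ whenever $s\le s'$ and $t\le t'$.

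### 2.2. Convexity and Differential Calculus of Interval-valued Functions

Throughout, $\mathcal X\subseteq\mathbb R^n$ is nonempty and convex, and $\mathbf F=[\underline f,\overline f]:\mathcal X\to I(\mathbb R)$. The following are the definitions used in [4], written in terms of endpoints where convenient.

**Definition 2.1** (*Strongly convex IVF*). $\mathbf F$ is strongly convex with modulus $\sigma>0$ if $\underline f-\frac\sigma2\|\cdot\|^2$ and $\overline f-\frac\sigma2\|\cdot\|^2$ are convex on $\mathcal X$.

**Definition 2.2** (*$gH$-gradient*). The $gH$-gradient $\nabla\mathbf F(x)$ is the vector of the limits

$$
D_i\mathbf F(x)=\lim_{\lambda\to0}\tfrac1\lambda\odot\big(\mathbf F(x+\lambda e_i)\ominus_{gH}\mathbf F(x)\big)=[a_i(x),b_i(x)],\qquad i=1,\dots,n.
$$

We call $a(x),b(x)\in\mathbb R^n$ its *endpoint vectors*.

**Definition 2.3** (*$gH$-Lipschitz gradient*). $\mathbf F$ has $gH$-Lipschitz gradient with constant $L>0$ if

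$$
\sum_{i=1}^n\max\{|a_i(x)-a_i(y)|,\ |b_i(x)-b_i(y)|\}\le L\|x-y\|\quad\text{for all }x,y\in\mathcal X. \tag{1}
$$

The left side is the quantity $\|\nabla\mathbf F(x)\ominus_{gH}\nabla\mathbf F(y)\|_{I(\mathbb R)^n}$ of [4].

**Definition 2.4** (*$gH$-differentiability*). $\mathbf F$ is $gH$-differentiable at $x$ if there is an IVF of the form $\mathbf L_x(d)=\bigoplus_{i=1}^n d_i\odot\mathbf A_i$ such that, for all sufficiently small $d$,

$$
\big(\mathbf F(x+d)\ominus_{gH}\mathbf F(x)\big)\ominus_{gH}\mathbf L_x(d)=\|d\|\odot\mathbf E(d),
$$

where $\mathbf E(d)\to\mathbf 0$ as $d\to0$.

**Definition 2.5** (*Efficient solution*). A point $\bar x\in\mathcal X$ is an efficient solution of the IOP $\min_{x\in\mathcal X}\mathbf F(x)$ if no $z\in\mathcal X$ satisfies $\mathbf F(z)\prec\mathbf F(\bar x)$.

**Remark 1.** Read literally, $gH$-differentiability on $\mathcal X$ requires $\mathcal X$ to be open. Our proof also allows boundary points, with increments restricted to $\mathcal X$, because it uses Definition 2.4 only at interior points. If $\nabla\mathbf F(x)$ exists, then $\mathcal X$ contains $x$ and points $x+\lambda_ie_i$ with $\lambda_i\neq0$ for every $i$, and hence an $n$-simplex. Thus $\operatorname{int}\mathcal X$ is nonempty, and so it is convex and dense in $\mathcal X$ [9, Theorem 6.1].

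**Remark 2.** The definitions have two routine consequences at a point $x\in\operatorname{int}\mathcal X$. Both are verified in Appendix A.

(i) If $\mathbf F$ is $gH$-differentiable at $x$, then $\nabla\mathbf F(x)$ exists and, for every $d\in\mathbb R^n$,

$$
\lim_{\lambda\to0}\tfrac1\lambda\odot\big(\mathbf F(x+\lambda d)\ominus_{gH}\mathbf F(x)\big)=\bigoplus_{i=1}^n d_i\odot[a_i(x),b_i(x)]. \tag{2}
$$

(ii) If $\mathbf F$ is strongly convex with modulus $\sigma$, then there are $p,q\in\mathbb R^n$ such that, for all $z\in\mathcal X$,

$$
\begin{aligned}
\underline f(z)-\underline f(x)&\ge p^T(z-x)+\tfrac\sigma2\|z-x\|^2,\\
\overline f(z)-\overline f(x)&\ge q^T(z-x)+\tfrac\sigma2\|z-x\|^2.
\end{aligned}\tag{3}
$$

## 3. Endpoint Vectors of the $gH$-gradient

This section shows that $p$ and $q$ are the endpoint vectors of $\nabla\mathbf F(x)$, in one order or the other.

**Lemma 3.1.** *Let $\mathbf F$ be $gH$-differentiable at $x\in\operatorname{int}\mathcal X$, and let $p,q$ satisfy (3). Then $(a(x),b(x))$ equals $(p,q)$ or $(q,p)$.*

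*Proof.* Write $a=a(x)$ and $b=b(x)$. For $d\in\mathbb R^n$ and small $\lambda>0$, (3) gives

$$
p^Td\vee q^Td\ \preceq\ \tfrac1\lambda\odot\big(\mathbf F(x+\lambda d)\ominus_{gH}\mathbf F(x)\big).
$$

By (2), $p^Td\vee q^Td\preceq\bigoplus_i d_i\odot[a_i,b_i]$. Replacing $d$ by $-d$ multiplies both sides by $-1$, and so yields the opposite relation. Hence

$$
p^Td\vee q^Td=\bigoplus_{i=1}^n d_i\odot[a_i,b_i]\quad\text{for all }d\in\mathbb R^n. \tag{4}
$$

Taking $d=e_i$ gives $[a_i,b_i]=p_i\vee q_i$. Thus $a\le p$ and $a\le q$ componentwise, and $a+b=p+q$.

Taking $d=(1,\dots,1)^T$ shows that $\sum_i a_i$ equals $\sum_i p_i$ or $\sum_i q_i$. In the first case $a\le p$ forces $a=p$, and then $b=q$. In the second case, likewise, $a=q$ and $b=p$. ∎

**Example 3.1.** Both orders can occur for the same IVF. For $\mathbf F(x)=[x^2,2x^2]$ on $\mathbb R$, we have $a(x)=\min\{2x,4x\}$. This is $\underline f'(x)$ for $x>0$ and $\overline f'(x)$ for $x<0$.

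## 4. $\mathcal W$-gradient Method for Interval Optimization Problems

Fix $w,w'\in[0,1]$ with $w+w'=1$. The weighted $gH$-gradient and the iteration map of [4] are

$$
v(x)=\mathcal W(\nabla\mathbf F(x))=w\,a(x)+w'\,b(x),\qquad H_\alpha(x)=x-\alpha v(x).
$$

### 4.1. Convergence Analysis

The last assertion of the following theorem is [4, Theorem 5.5].

**Theorem 4.1** (Linear convergence under strong convexity). *On a nonempty convex set $\mathcal X\subseteq\mathbb R^n$, let $\mathbf F$ be $gH$-differentiable and strongly convex with modulus $\sigma$, and let it have $gH$-Lipschitz gradient with constant $L$. Then, for all $\alpha\ge0$ and $x,y\in\mathcal X$,*

$$
\|H_\alpha(x)-H_\alpha(y)\|^2\le(1-2\alpha\sigma+\alpha^2L^2)\,\|x-y\|^2. \tag{5}
$$

*In particular, if $\alpha\in[0,2\sigma/L^2]$ and $\bar x$ is an efficient solution, then $\|H_\alpha(x)-H_\alpha(\bar x)\|\le\|x-\bar x\|$ for all $x\in\mathcal X$.*

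*Proof.* Let $x\in\operatorname{int}\mathcal X$. By Lemma 3.1, $v(x)$ is $wp+w'q$ or $w'p+wq$. Taking the same combination of the inequalities (3), we obtain

$$
\varphi_x(z)-\varphi_x(x)\ge v(x)^T(z-x)+\tfrac\sigma2\|z-x\|^2\quad\text{for all }z\in\mathcal X, \tag{6}
$$

where $\varphi_x$ is one of the *two* functions $w\underline f+w'\overline f$ and $w'\underline f+w\overline f$. If $\varphi_x=\varphi_y$, then adding (6) at $x$ with $z=y$ to (6) at $y$ with $z=x$ gives

$$
(v(y)-v(x))^T(y-x)\ge\sigma\|y-x\|^2. \tag{7}
$$

Moreover, $|v_i(x)-v_i(y)|$ is at most the $i$-th term of the sum in (1). Therefore

$$
\|v(x)-v(y)\|\le\sum_{i=1}^n|v_i(x)-v_i(y)|\le L\|x-y\|\quad\text{for all }x,y\in\mathcal X. \tag{8}
$$

Suppose that (7) fails for some $x,y\in\operatorname{int}\mathcal X$. Put $h=y-x$ and

$$
u(t)=v(x+th)^Th-\sigma t\|h\|^2,\qquad 0\le t\le1.
$$

For $s<t$, inequality (7) for the points $x+sh$ and $x+th$ says exactly that $u(s)\le u(t)$. So $u(0)>u(1)$. As $u$ is continuous, some $t\in(0,1)$ satisfies

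$$
u(0)>u(t)>u(1).
$$

Then (7) fails for every pair among the three points $x$, $x+th$, $y$. But two of these points have the same function $\varphi$, a contradiction. Hence (7) holds on $\operatorname{int}\mathcal X$, and by continuity and Remark 1 it holds on $\mathcal X$.

Finally, (7) and (8) give

$$
\begin{aligned}
\|H_\alpha(x)-H_\alpha(y)\|^2&=\|x-y\|^2-2\alpha(v(x)-v(y))^T(x-y)+\alpha^2\|v(x)-v(y)\|^2\\
&\le(1-2\alpha\sigma+\alpha^2L^2)\|x-y\|^2.
\end{aligned}
$$

The factor is at most $1$ when $0\le\alpha\le2\sigma/L^2$. ∎

An efficient solution need not be a fixed point of $H_\alpha$, so we also record what (5) says about the iterates.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, let $0<\alpha<2\sigma/L^2$ and $\rho=(1-2\alpha\sigma+\alpha^2L^2)^{1/2}<1$. Suppose that the iterates $x_{k+1}=H_\alpha(x_k)$ stay in a closed subset of $\mathbb R^n$ contained in $\operatorname{int}\mathcal X$, as they do when $\mathcal X=\mathbb R^n$. Then they converge to an efficient solution $x^*$, and*

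$$
\|x_{k+1}-x^*\|\le\rho\,\|x_k-x^*\|\quad\text{for all }k.
$$

*Proof.* By (5), $\|x_{k+1}-x_k\|\le\rho^k\|x_1-x_0\|$, so the iterates converge to some $x^*\in\operatorname{int}\mathcal X$. By continuity $H_\alpha(x^*)=x^*$, and (5) gives the rate. Since $v(x^*)=0$, (6) shows that $\varphi_{x^*}(z)>\varphi_{x^*}(x^*)$ for all $z\ne x^*$. This excludes $\mathbf F(z)\prec\mathbf F(x^*)$. ∎

**Remark 3.** Inequality (7) is [4, Lemma 5.4], which is deduced there from Theorem 3.4 and Lemma 5.2 of that paper. Write $h^T\odot\bar{\mathbf A}=\bigoplus_ih_i\odot\mathbf A_i$ for an interval vector $\bar{\mathbf A}$. Theorem 3.4 supplies a relation of the form

$$
\mathbf 0\preceq(h^T\odot\bar{\mathbf A})\ominus_{gH}(h^T\odot\bar{\mathbf B}),
$$

whereas Lemma 5.2 needs $\mathbf 0\preceq h^T\odot(\bar{\mathbf A}\ominus_{gH}\bar{\mathbf B})$ to conclude that $(\mathcal W(\bar{\mathbf A})-\mathcal W(\bar{\mathbf B}))^Th\ge0$. The two expressions differ, as [4, Remark 11] observes, and the first relation alone does not imply the conclusion. For instance, take

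$$
w=1,\quad h=(1,-1)^T,\quad\bar{\mathbf A}=([0,1],[0,0])^T,\quad\bar{\mathbf B}=([0,0],[-1,0])^T.
$$

Then $h^T\odot\bar{\mathbf A}=h^T\odot\bar{\mathbf B}=[0,1]$, but $(\mathcal W(\bar{\mathbf A})-\mathcal W(\bar{\mathbf B}))^Th=-1$. The proof of Theorem 4.1 avoids this step.

### 4.2. An Example on the Differentiability Hypothesis

The theorem becomes false if $gH$-differentiability is replaced by the existence of the $gH$-gradient, even when the lower and upper functions are quadratic.

**Example 4.1.** On $\mathbb R^2$, consider

$$
\mathbf F(x)=\left[\tfrac12\|x\|^2,\ \tfrac12\|x\|^2+\tfrac12(4x_1-x_2)^2\right].
$$

This IVF is strongly convex, and $\bar x=0$ is an efficient solution. Its $gH$-gradient

$$
\nabla\mathbf F(x)=\big(x_1\vee(17x_1-4x_2),\ \ x_2\vee(2x_2-4x_1)\big)^T
$$

is $gH$-Lipschitz. For $w=1$ and $x=(1,1)^T$, we have $v(x)=(1,-2)^T$ and $v(\bar x)=0$. Hence, for every $\alpha>0$,

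$$
\|H_\alpha(x)-H_\alpha(\bar x)\|^2=2+2\alpha+5\alpha^2>2=\|x-\bar x\|^2.
$$

Here $a(x)$ takes one coordinate from $\nabla\underline f(x)$ and the other from $\nabla\overline f(x)$. Lemma 3.1 rules out such mixing for a $gH$-differentiable IVF.

## 5. Conclusion and Future Directions

In this article, the linear convergence theorem for the $\mathcal W$-$gH$-gradient method has been proved from two observations. The weighted $gH$-gradient is a subgradient of one of two strongly convex functions at each interior point. A failure of strong monotonicity would produce three points that need three different functions.

Two questions remain for further work.

- Theorem 4.1, like [4, Theorem 5.5], concerns a constant step size. One may seek a comparable rate for the line search in [4, Algorithm 2].
- Example 4.1 shows that smooth, strongly convex lower and upper functions do not suffice. One may seek conditions weaker than Definition 2.4 under which (7) still holds.

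## Appendix A. Proof of Remark 2

(i) We have $\mathbf L_x(\lambda d)=\lambda\odot\mathbf L_x(d)$, and multiplying two intervals by $1/\lambda$ divides their distance by $|\lambda|$. So the distance between the quotient in (2) and $\mathbf L_x(d)$ is $\|d\|\,\|\mathbf E(\lambda d)\|_{I(\mathbb R)}$, which tends to $0$. The choice $d=e_i$ gives $D_i\mathbf F(x)=\mathbf A_i$, and (2) follows.

(ii) A convex function $g:\mathcal X\to\mathbb R$ has a subgradient at each interior point $x$, that is, a vector $s$ with $g(z)-g(x)\ge s^T(z-x)$ for all $z\in\mathcal X$ [9, Theorem 23.4]. Apply this to $g=\underline f-\frac\sigma2\|\cdot\|^2$ and put $p=s+\sigma x$. The identity $\|z\|^2-\|x\|^2=2x^T(z-x)+\|z-x\|^2$ gives the first inequality in (3). The second follows in the same way from $\overline f$. ∎
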